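\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\numberwithin{equation}{section}

\title{Lipschitz neural networks can converge arbitrarily slowly}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Eckstein proved that $1$-Lipschitz networks with one hidden layer approximate all $1$-Lipschitz functions, for every non-polynomial $C^1$ activation. We show that no rate can be added to this theorem. The convergence can be arbitrarily slow for one fixed smooth target, with an activation that has the best possible rate when the constraint is dropped. For rough moduli of continuity $\omega$ of the derivative of the activation, we find the exact worst-case error at width $m$. It has order $\omega(2^{-m})$ for smooth targets and $\omega(2^{-m})^{2/(d+3)}$ for the whole Lipschitz class.
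\end{abstract}

\section{Introduction and main results}

Fix $d\in\N$ and a norm $\|\cdot\|$ on $\R^d$. Put $K=[0,1]^d$ and $\|f\|_K=\sup_K|f|$, and write $\Lip_L$ for the functions that are $L$-Lipschitz on $K$ with respect to $\|\cdot\|$. Given an activation $\varphi:\R\to\R$, the set $N^m_\varphi$ consists of the networks
\[
g(x)=b+\sum_{i=1}^m a_i\,\varphi(w_i\cdot x+c_i),\qquad a_i,b,c_i\in\R,\ w_i\in\R^d .
\]
No bound is placed on the parameters. For $1\le L\le\infty$ we consider the errors
\[
e_m(f,\varphi,L)=\inf_{g\in N^m_\varphi\cap\Lip_L}\|f-g\|_K,
\qquad
E_m(\varphi,L)=\sup_{f\in\Lip_1}e_m(f,\varphi,L),
\]
where $L=\infty$ means that there is no constraint.

Eckstein \cite{eckstein} proved that $E_m(\varphi,1)\to0$ if $\varphi$ is the ReLU or a non-polynomial $C^1$ function, so that the constraint costs nothing as far as density is concerned. His proof ends with a compactness argument and gives no rate. Rates for the joint approximation of a function and its derivatives are known under stronger assumptions on $\varphi$ or in integral norms (see, e.g., \cite{siegel,siegelxu,ysw}). Work on Lipschitz networks has mostly concerned deep architectures with restricted weights (see \cite{anil,huster} for obstructions and \cite{goujon,murari} for recent positive results). Arbitrarily slow approximation without a constraint was established in \cite{almira}, where the target is merely continuous and is chosen after the rate. We know of no earlier rate or lower bound specific to the constrained problem for general $C^1$ activations.

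For $0<\beta\le1$, call a sequence $\eta:\N\to(0,1]$ \emph{$\beta$-slow} if $\eta(1)=1$, $\eta$ is nonincreasing with limit $0$, and $k^\beta\eta(k)$ is nondecreasing. Every positive null sequence $(\varepsilon_k)$ is dominated by a multiple of a $\beta$-slow one, namely by $\sup_l\varepsilon_l\min\{1,(l/k)^\beta\}$. We measure the continuity of $\varphi'$ by the condition
\begin{equation}\label{eq:mod}
|\varphi'(s)-\varphi'(t)|\le\eta(k)\quad\text{whenever } |s-t|\le2^{-k},\ k\in\N .
\end{equation}
Let $\Phi_\eta$ be the set of $\varphi\in C^1(\R)$ that satisfy \eqref{eq:mod} and $\sup_\R|\varphi'-\tanh'|\le1/4$. Eckstein's theorem applies to each of them. Our first result shows that it has no quantitative version.

\begin{theorem}\label{thm:slow}
There are a function $f_0\in\Lip_1\cap\,C^\infty(\R^d)$ and positive constants $c,C,c_L$ with the following property. For every $1$-slow $\eta$ there is a bounded $\varphi\in\Phi_\eta$ such that, for all $m\in\N$:
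\begin{itemize}
\item[(i)] $e_m(f_0,\varphi,1)\ge c\,\eta(m)$ and $E_m(\varphi,1)\ge c\,\eta(m)^{2/(d+1)}$;
\item[(ii)] $E_m(\varphi,L)\ge c_L\,\eta(m)^{2/(d-1)}$ if $d\ge2$ and $1<L<\infty$;
\item[(iii)] $E_m(\varphi,\infty)\le C\,m^{-1/(d-1)}$ if $d\ge2$, and $E_2(\varphi,\infty)=0$ if $d=1$.
\end{itemize}
\end{theorem}

No continuous activation has a better order than the one in (iii), by Maiorov's lower bound for sums of ridge functions \cite{maiorov}. Activations attaining (iii) alone were constructed in \cite{guliyev,mp}. Thus the slow convergence is caused entirely by the constraint, and for $d\ge2$ it persists if the constraint is relaxed by any fixed factor. The second result says how much can be recovered from \eqref{eq:mod}.

\begin{theorem}\label{thm:rate}
Let $\eta$ be $\beta$-slow for some $\beta<1/2$.
\begin{itemize}
\item[(i)] Let $\varphi\in C^1(\R)$ have a bounded, non-constant derivative satisfying \eqref{eq:mod}. Then $e_m(f,\varphi,1)=O(\eta(m))$ for each $f\in\Lip_1\cap\,C^\infty(\R^d)$, and $E_m(\varphi,1)=O(\eta(m)^{2/(d+3)})$.
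\item[(ii)] There are $c,C>0$ such that, for all $m\in\N$,
\[
c\,\eta(m)^{2/(d+3)}\le\sup_{\varphi\in\Phi_\eta}E_m(\varphi,1)\le C\,\eta(m)^{2/(d+3)} .
\]
\end{itemize}
\end{theorem}

For such $\eta$, the single pair $(f_0,\varphi)$ of Theorem~\ref{thm:slow} therefore has error of exact order $\eta(m)$. As an example for (ii), the modulus $(\log1/\delta)^{-\beta}$ corresponds to $\eta(k)=k^{-\beta}$, and the least width that guarantees accuracy $\varepsilon$ throughout $\Phi_\eta$ has order $\varepsilon^{-(d+3)/(2\beta)}$. For the modulus $1/\log\log(1/\delta)$ this width is $\exp(\Theta(\varepsilon^{-(d+3)/2}))$.

Two points are left open. The extremal activation in Theorem~\ref{thm:rate}(ii) depends on $m$; for a fixed activation and the whole class $\Lip_1$ we only locate the worst exponent between $2/(d+3)$ and $2/(d+1)$. Also, we do not claim sharpness for smoother activations, such as those with a H\"older continuous derivative.

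The activations for the lower bounds are obtained by adding small random oscillations to $\tanh'$. At scale $2^{-Cm}$ there are enough points $x$ for the oscillations of all $m$ neurons to line up somewhere with the signs of their coefficients. A bound on the Lipschitz constant then acts like a bound on the weights. We locate these points with a Riesz product, as in Sidon's theorem on lacunary series \cite{zygmund}. Most of the work goes into neurons that nearly cancel each other and neurons with very small or very large weights. Oscillating perturbations of a sigmoid were used by Sontag \cite{sontag} to obtain infinite VC dimension, and oscillating radial targets were used in \cite{eldan}. The upper bound combines ridgelet and Radon representations \cite{candes,msx}, random sampling \cite{barron,ysw}, and the smoothing and shrinking steps of \cite{eckstein}.

By scaling and Lipschitz extension, both theorems carry over to every bounded set $K$ with nonempty interior, since such a set lies between two cubes.

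\section{Proof of Theorem \ref{thm:slow}}

After fixing notation, we construct the activation in Subsection~\ref{sec:act} and prove the main inequality in Subsection~\ref{sec:ineq}. Statements (i) and (ii) are deduced in Subsection~\ref{sec:lower}, and (iii) is proved in Subsection~\ref{sec:free}. In this section, $c$ and $C$ depend only on $d$ and the norm.

\subsection{Scales and conventions}

Let $e=e_1/\|e_1\|$, and let $\ell$ be a linear functional of dual norm $1$ with $\ell(e)=1$. Choose closed axis-parallel cubes $Q$ and $W$ in the interior of $K$ with $\max_W\ell<\min_Q\ell$. Composing $\ell$ with a suitable smooth function of slope in $[0,1]$ gives $f_0\in\Lip_1\cap\,C^\infty(\R^d)$ with
\[
\partial_ef_0=1\ \text{ on } Q,\qquad f_0=0\ \text{ near } W .
\]
Let $\mu$ be the uniform probability measure on $Q$.

We write $|\cdot|$ for the Euclidean norm and $|\cdot|_\infty$ for the maximum norm. For an affine function $p(x)=w\cdot x+c$, an interval $I$ and $r>0$, we have
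\begin{equation}\label{eq:slab}
\begin{aligned}
\vol\{x\in K: p(x)\in I\}&\le |I|/|w|_\infty &&\text{if } w\ne0,\\
\vol\{x\in K:\dist(p(x),\Z)<r\}&\le Cr &&\text{if } |w|_\infty\ge1,\\
\vol\{x\in K:|p(x)|<r\|p\|_K\}&\le Cr .
\end{aligned}
\end{equation}
The first two bounds follow by integrating along the largest coordinate of $w$. The third follows from the first if $d|w|_\infty>\|p\|_K/2$; otherwise $|p|\ge\|p\|_K/2$ on $K$.

Put $\tau=10^{-2}$, $\kappa=10^{-6}$, and
\[
k_j=\lceil(1+\tau)^j\rceil,\quad \lambda_j=2^{k_j},\quad \delta_j=\lambda_j^{-\tau/10},\quad \eta_j=\eta(k_j),\quad A_j=\eta_j-\eta_{j+1}.
\]
Only indices $j\ge j_*-1$ occur, where $j_*$ is a large integer depending on $d$ and the norm. For these,
\begin{equation}\label{eq:scales}
\tfrac14\lambda_j^{1+\tau}\le\lambda_{j+1}\le4\lambda_j^{1+\tau},\qquad
1/k_j\le\eta_j\le(1+2\tau)\eta_{j+1},\qquad \sum_{l\ge j}A_l=\eta_j .
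\end{equation}
We will enlarge $j_*$ finitely many times without comment, in two ways: to absorb a factor $Ck_j^C$ into a small negative power of $\delta_j$, and to bound a series such as $\sum_{l\ge j}k_l^C\delta_l^c$ by twice its first term. The constants in Subsections~\ref{sec:act} and \ref{sec:ineq} do not depend on $j_*$.

\subsection{First part: the activation}\label{sec:act}

Fix a starting level $n\ge j_*$. Let $T_j(u)=\min\{1,u/\delta_j,(1-u)/\delta_j\}$ on $[0,1]$ and $T_j=0$ elsewhere. For signs $\gamma_{j,z}\in\{-1,1\}$, with $j\ge n$ and integers $|z|\le4\lambda_j^{3/2}$, define
\[
\xi_j(t)=\sum_z\gamma_{j,z}T_j(\lambda_jt-z),\qquad
\psi=12\tanh'+\sum_{j\ge n}A_j\xi_j,\qquad
\varphi(t)=\frac1{12}\int_0^t\psi .
\]
Then $|\xi_j|\le1$, $\xi_j$ is $\lambda_j/\delta_j$-Lipschitz, and $\xi_j(t)=0$ for $|t|>5\lambda_j^{1/2}$. Set $\psi_{<j}=12\tanh'+\sum_{n\le l<j}A_l\xi_l$. We have $|\psi_{<j}|\le13$, and by \eqref{eq:scales},
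\begin{equation}\label{eq:lip}
\psi_{<j}\text{ and }\xi_{j-1}\text{ have Lipschitz constant at most }\lambda_j^{1-\tau/2}=\lambda_j\delta_j^5 .
\end{equation}

For every choice of signs, $\varphi\in\Phi_\eta$. Indeed, $|\varphi'-\tanh'|\le1/12$. If $|s-t|\le2^{-k}$, the levels with $k_j\ge k/2$ contribute at most $2\eta(\lceil k/2\rceil)\le4\eta(k)$ to $|\psi(s)-\psi(t)|$. The other levels contribute at most $2^{-k/3}\le2\eta(k)$, and $12\tanh'$ contributes at most $12\cdot2^{-k}\le6\eta(k)$.

Next we define the factors of the Riesz product. Let $\mathcal Q_j$ be the set of affine functions $q(x)=w\cdot x+c$ with coefficients in $\lambda_j^{-3}\Z$ such that $|w|_\infty\ge\frac12\lambda_j^{\tau-1}$ and $\|q\|_K\le3\lambda_j^{1/2}$. It has at most $\lambda_j^C$ elements. A \emph{factor of level $j$} is specified by the following data: a set $I$ of positive integers not exceeding $\kappa k_j$, functions $q_i\in\mathcal Q_j$ for $i\in I$, and a sign $\sigma(B)$ for each $B\subset I$. Let $G$ be the set of $x\in Q$ such that, for all $i,i'\in I$,
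\begin{align}
\dist(\lambda_jq_i(x),\Z)&\ge2\delta_j,\label{eq:G1}\\
|q_i(x)-q_{i'}(x)|&\ge\delta_j\|q_i-q_{i'}\|_K,\label{eq:G2}\\
|q_i(x)|&\ge\delta_j\|q_i\|_K.\label{eq:G3}
\end{align}
By \eqref{eq:slab}, $\mu(Q\setminus G)\le Ck_j^2\delta_j$. The nonempty sets among $B_z(x)=\{i\in I:\lfloor\lambda_jq_i(x)\rfloor=z\}$ are called the \emph{blocks} at $x$. The factor is the function
\[
v(x)=\mathbf 1_G(x)\prod_{z:\,B_z(x)\ne\emptyset}\bigl(1+\sigma(B_z(x))\,\gamma_{j,z}\bigr),\qquad x\in Q .
\]
It satisfies $0\le v\le\lambda_j^\kappa$, and $I=\emptyset$ gives $v=1$. The set $\{v>0\}$ is closed, because $G$ is closed and the blocks are locally constant on $G$.

\begin{lemma}\label{lem:signs}
The signs can be chosen so that the following holds for all $j\ge n$.
\begin{itemize}
\item[(a)] Every sum of $r$ consecutive signs $\gamma_{j,z}$ has absolute value at most $k_j\sqrt r$.
\item[(b)] Every element of $\{-1,1\}^j$ occurs as a string of consecutive signs $\gamma_{j,z}$.
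\item[(c)] Let $v_l$ be a factor of level $l$ for $n\le l\le j$. Let $h=1$, or $h=\psi_{<J}\circ q$ with $n\le J\le j$ and $q\in\mathcal Q_J$. Then
\[
\Bigl|\int h\,v_n\cdots v_{j-1}\,(v_j-1)\,d\mu\Bigr|\le\delta_j^{1/2}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Take independent uniform signs. By Hoeffding's inequality, (a) fails at level $j$ with probability at most $C\lambda_j^3e^{-k_j^2/2}$. By considering disjoint strings, (b) fails with probability at most $2^j(1-2^{-j})^{\lambda_j}$.

For (c), fix the data defining $h,v_n,\dots,v_j$ and condition on the signs of levels below $j$. This fixes $h$ and $u=v_n\cdots v_{j-1}$. Since $\sum_{l\le j}k_l\le2k_j/\tau$, both $u$ and $uv_j$ are bounded by $\lambda_j^{2\kappa/\tau}=\delta_j^{-1/5}$. Let $Y=\int huv_j\,d\mu$. Different blocks use different signs, so $\E v_j(x)=\mathbf 1_G(x)$ and
\[
\Bigl|\E Y-\int hu\,d\mu\Bigr|\le Ck_j^2\delta_j^{4/5}.
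\]
Changing $\gamma_{j,z}$ changes $Y$ by at most $d_z=13\delta_j^{-1/5}\mu(B_z\ne\emptyset)$. By \eqref{eq:slab}, $\mu(B_z\ne\emptyset)\le Ck_j\lambda_j^{-\tau}=Ck_j\delta_j^{10}$. Moreover $\sum_z\mu(B_z\ne\emptyset)\le k_j$. Hence $\sum_zd_z^2\le\delta_j^9$, and the bounded differences inequality \cite{mcdiarmid} gives
\[
\mathbb P(|Y-\E Y|>\delta_j)\le2\exp\Bigl(-2\delta_j^2\Big/\sum_zd_z^2\Bigr)\le2\exp(-2\delta_j^{-7}).
\]
Outside this event the inequality in (c) holds. A factor of level $l$ has at most $(1+\lambda_l^C)^{k_l}2^{\lambda_l^\kappa}\le\exp(2\lambda_l^\kappa)$ possible data. So there are at most $\exp(1/\delta_j)$ choices of data in (c). The sum of all failure probabilities, over all data and all $j\ge j_*$, is less than $1$.
\end{proof}

Fix such signs. By (a), every interval $I$ satisfies
\begin{equation}\label{eq:prim}
\Bigl|\int_I\xi_j\Bigr|\le\lambda_j^{-1}\bigl(2+k_j\sqrt{\lambda_j|I|}\bigr).
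\end{equation}
In view of the support of $\xi_j$, the left side is also at most $Ck_j\lambda_j^{-1/4}$. Thus $\varphi$ is bounded.

\subsection{Second part: the main inequality}\label{sec:ineq}

A directional derivative of a network has the form $F=\sum_ib_i\,\psi\circ p_i$ with affine $p_i$. The next lemma controls its correlation with a test function by the amount by which $F$ exceeds its mean on $Q$.

\begin{lemma}\label{lem:main}
Let $j_0\ge n$ and $1\le m\le\kappa k_{j_0}$. Let $F=\sum_{i=1}^mb_i\,\psi\circ p_i$ with arbitrary $b_i\in\R$ and $p_i(x)=w_i\cdot x+c_i$. Let $\Psi\in C^1(\R^d)$ be supported in the interior of $K$, with $\int\Psi=0$, $|\Psi|\le1$ and $|\nabla\Psi|\le m^4$. Put
\[
\Gamma=\sup_{p,\zeta}\Bigl|\int\Psi\cdot(\zeta\circ p)\,dx\Bigr|,\qquad
\Gamma_0=\sup_p\Bigl|\int\Psi\cdot(\psi_{<j_0}\circ p)\,dx\Bigr|,
\]
where $p$ is affine and $\zeta:\R\to[-1,1]$ is continuous. Then
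\[
\Bigl|\int\Psi F\,dx\Bigr|\le2\Bigl(\max_QF-\int F\,d\mu\Bigr)\Bigl(\Gamma+\frac{\Gamma_0}{\eta_{j_0}}+2^{-m}\Bigr).
\]
\end{lemma}

\begin{proof}
Adding a constant to $F$ affects neither side, so we discard the terms with $w_i=0$.

\medskip\noindent\emph{Step 1: sorting the neurons.}
Consider the numbers $|w_i|_\infty\lambda_j^{1-\tau}$ and $\|p_i\|_K\lambda_j^{-1/2}$ for $j\ge j_0$. For each $i$, at most two of them lie in $[1/2,3]$. Hence some $t\in[1,2]$ has distance at least $1/(8m)$ from all of them. Let $J(i)$ be the least $j\ge j_0$ with
\begin{equation}\label{eq:class}
|w_i|_\infty\ge t\lambda_j^{\tau-1}\quad\text{and}\quad\|p_i\|_K\le t\lambda_j^{1/2}.
\end{equation}
Then \eqref{eq:class} holds for all $j\ge J(i)$. If $J(i)<J(i')$, then $i'$ violates \eqref{eq:class} at level $J(i)$. The choice of $t$ and the bound $|w_i-w_{i'}|_\infty\le2\|p_i-p_{i'}\|_K$ then give
\begin{equation}\label{eq:sep}
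\|p_i-p_{i'}\|_K\ge\lambda_j^{\tau-1}/(16m)\qquad\text{for all } j\ge J(i).
\end{equation}
With the classes $I_J=\{i:J(i)=J\}$, write $F=\sum_J(F_J^-+F_J^+)$, where
\[
F_J^-=\sum_{i\in I_J}b_i\,\psi_{<J}\circ p_i,\qquad
F_J^+=\sum_{j\ge J}A_j\sum_{i\in I_J}b_i\,\xi_j\circ p_i .
\]

\medskip\noindent\emph{Step 2: the Riesz product.}
Put $b(B)=\sum_{i\in B}b_i$. For $j\ge j_0$, let $v_j$ be the factor of level $j$ with $I=\{i:J(i)\le j\}$, with $\sigma(B)=\sign b(B)$ (where $\sign0=1$), and with $q_i\in\mathcal Q_j$ obtained by rounding the coefficients of $p_i$. Thus $\|p_i-q_i\|_K\le C\lambda_j^{-3}$.

Let $h=1$ or $h=\psi_{<j_0}\circ q$ with $q\in\mathcal Q_{j_0}$. Summing Lemma~\ref{lem:signs}(c) over the levels, with trivial factors below $j_0$, gives
\[
\Bigl|\int h\,v_{j_0}\cdots v_j\,d\mu-\int h\,d\mu\Bigr|\le2\delta_{j_0}^{1/2}\qquad(j\ge j_0).
\]
So the measures $v_{j_0}\cdots v_j\,\mu$ can be normalized to probability measures on $Q$. Let $\nu$ be a weak limit point of these as $j\to\infty$. It is carried by the closed set $S=\bigcap_j\{v_j>0\}$. Using \eqref{eq:lip} to undo the rounding, we get
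\begin{equation}\label{eq:neutral}
\Bigl|\int\psi_{<j_0}\circ p_i\,d(\nu-\mu)\Bigr|\le C\delta_{j_0}^{1/2}\qquad(i\in I_{j_0}).
\end{equation}

Let $x\in S$, let $B=B_z(x)$ be a block of level $j$, and let $i,i'\in B$. By \eqref{eq:G1}, $\lambda_jp_i(x)\in[z+\delta_j,z+1-\delta_j]$. Together with $v_j(x)>0$ and \eqref{eq:G2}, this yields
\begin{equation}\label{eq:block}
\xi_j(p_i(x))=\gamma_{j,z}=\sign b(B),\qquad\|p_i-p_{i'}\|_K\le\frac2{\lambda_j\delta_j}.
\end{equation}
By \eqref{eq:sep}, every block lies in a single class. So for $j\ge J$ the blocks of level $j$ partition $I_J$, according to the value of $\lfloor\lambda_jp_i(x)\rfloor$. Each of these partitions refines the previous one, since $\lambda_{j+1}/\lambda_j$ is an integer. Therefore the sum $s_{J,j}(x)$ of $|b(B)|$ over the blocks $B\subset I_J$ of level $j$ is nondecreasing in $j$, and
\begin{equation}\label{eq:mass}
F_J^+(x)=\sum_{l\ge J}A_l\,s_{J,l}(x)\ge\eta_j\,s_{J,j}(x)\qquad(x\in S,\ j\ge J).
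\end{equation}
Put $M_J=\int F_J^+\,d\nu\ge0$.

\medskip\noindent\emph{Step 3: neurons that nearly cancel.}
Let $j\ge J$, let $\zeta:\R\to\R$ be $\lambda_j\delta_j^5$-Lipschitz, and let $\rho$ be a signed measure on $K$ of total variation at most $2$. We claim that the numbers $\theta_i=\int\zeta\circ p_i\,d\rho$ satisfy
\begin{equation}\label{eq:tele}
\Bigl|\sum_{i\in I_J}b_i\theta_i\Bigr|\le\Bigl(\max_{i\in I_J}|\theta_i|+\delta_j\Bigr)\frac{M_J}{\eta_j}.
\end{equation}
Fix $x\in S$, and let $r_l(i)$ be the least element of the block of level $l$ that contains $i$. By \eqref{eq:block},
\[
\theta_i=\theta_{r_j(i)}+\sum_{l\ge j}\bigl(\theta_{r_{l+1}(i)}-\theta_{r_l(i)}\bigr),
\]
and the $l$-th difference is at most $4\lambda_j\delta_j^5/(\lambda_l\delta_l)$ in absolute value. As a function of $i$, this difference is constant on the blocks of level $l+1$. By \eqref{eq:mass} and $1/\eta_{l+1}\le k_{l+1}$,
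\[
\Bigl|\sum_{i\in I_J}b_i\theta_i\Bigr|\le F_J^+(x)\Bigl(\frac{\max_{i\in I_J}|\theta_i|}{\eta_j}+4\lambda_j\delta_j^5\sum_{l\ge j}\frac{k_{l+1}}{\lambda_l\delta_l}\Bigr).
\]
The second term in the bracket is at most $\delta_j$. Integration against $\nu$ proves \eqref{eq:tele}.

\medskip\noindent\emph{Step 4: the fine levels average out.}
Let $i\in I_J$ and $j\ge J$. By \eqref{eq:prim} and \eqref{eq:class}, the integral of $\xi_j\circ p_i$ over any segment of length at most $1$ in the direction of the largest coordinate of $w_i$ is at most $3k_j\delta_j^5$ in absolute value. Hence $|\int\xi_j\circ p_i\,d\rho|\le\delta_j$ for $\rho=\mu$ and, after an integration by parts, for $\rho=\Psi\,dx$. Apply \eqref{eq:tele} at level $j+1$ to $\zeta=\xi_j$, as \eqref{eq:lip} permits. Since $A_j\le2\tau\eta_{j+1}$, we obtain for both measures
\begin{equation}\label{eq:fine}
\Bigl|\int F_J^+\,d\rho\Bigr|\le\sum_{j\ge J}4\tau\delta_jM_J\le\delta_JM_J .
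\end{equation}

\medskip\noindent\emph{Step 5: neurons with extreme weights.}
Let $J>j_0$ and $i\in I_J$. We claim that there are a constant $y_i\in[-13,13]$ and a set $Z_i\subset K\setminus S$ with $\vol Z_i\le C\delta_J$ such that
\begin{equation}\label{eq:flat}
|\psi_{<J}\circ p_i-y_i|\le6\tau\eta_J\qquad\text{on }K\setminus Z_i .
\end{equation}
By \eqref{eq:scales}, $|\psi_{<J}-\psi_{<J-2}|\le\eta_{J-2}-\eta_J\le5\tau\eta_J$. So it suffices to show that $\psi_{<J-2}\circ p_i$ is within $\tau\eta_J$ of $y_i$ on $K\setminus Z_i$. Condition \eqref{eq:class} fails at level $J-1$, which leaves two cases.

If $|w_i|_\infty<2\lambda_{J-1}^{\tau-1}$, then by \eqref{eq:lip} the oscillation of $\psi_{<J-2}\circ p_i$ on $K$ is at most
\[
2d\,\lambda_{J-1}^{\tau-1}\lambda_{J-2}^{1-\tau/2}\le C\lambda_{J-2}^{\tau^2-\tau/2}\le\tau\eta_J .
\]
Take $y_i=\psi_{<J-2}(p_i(0))$ and $Z_i=\emptyset$.

If $\|p_i\|_K>\lambda_{J-1}^{1/2}$, take $y_i=0$ and $Z_i=\{x\in K:|p_i(x)|<\frac12\delta_J\|p_i\|_K\}$. This set has the required volume by \eqref{eq:slab}, and it misses $S$ by \eqref{eq:G3} at level $J$. Outside it, $|p_i|\ge\frac12\delta_J\lambda_{J-1}^{1/2}>5\lambda_{J-2}^{1/2}$. There $\xi_l\circ p_i=0$ for all $l<J-2$, and $12\tanh'\circ\,p_i\le\tau\eta_J$. This proves \eqref{eq:flat}.

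The measures $\nu-\mu$ and $\Psi\,dx$ have total mass zero. Replacing $\psi_{<J}-y_i$ by its truncation at $\pm6\tau\eta_J$, which changes the integrands only on $Z_i$, we get
\begin{align}
\Bigl|\int\psi_{<J}\circ p_i\,d(\nu-\mu)\Bigr|&\le12\tau\eta_J+C\delta_J,\label{eq:ext1}\\
\Bigl|\int\Psi\cdot(\psi_{<J}\circ p_i)\,dx\Bigr|&\le\eta_J\Gamma+C\delta_J.\label{eq:ext2}
\end{align}

\medskip\noindent\emph{Step 6: conclusion.}
Apply \eqref{eq:tele} with $j=J$, $\zeta=\psi_{<J}$ and $\rho=\nu-\mu$. By \eqref{eq:neutral} for $J=j_0$ and \eqref{eq:ext1} for $J>j_0$, we get $|\int F_J^-\,d(\nu-\mu)|\le13\tau M_J$. With \eqref{eq:fine} this gives
\begin{equation}\label{eq:excess}
\max_QF-\int F\,d\mu\ge\int F\,d(\nu-\mu)\ge\sum_J(1-\delta_J-13\tau)M_J\ge\frac12\sum_JM_J .
\end{equation}
Now apply \eqref{eq:tele} in the same way with $\rho=\Psi\,dx$. By the definition of $\Gamma_0$, \eqref{eq:ext2} and \eqref{eq:fine},
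\[
\Bigl|\int\Psi F\,dx\Bigr|\le\sum_J\Bigl(\Gamma+\frac{\Gamma_0}{\eta_{j_0}}+Ck_J\delta_J\Bigr)M_J .
\]
Since $Ck_J\delta_J\le\delta_{j_0}^{1/2}\le2^{-m}$, the lemma follows from \eqref{eq:excess}.
\end{proof}

\subsection{Third part: the lower bounds}\label{sec:lower}

From now on $j_*$ is fixed. Given $m$, let $j_0=j_0(m)$ be the least $j\ge j_*$ with $\kappa k_j\ge m$. Then $m\le k_{j_0}\le Cm$, so $\eta_{j_0}\ge c\,\eta(m)$. Let $\varphi$ be the activation with a starting level $n\le j_0$.

Suppose that $f$ is smooth with $\partial_ef=1$ on $Q$. Let $g\in N^m_\varphi\cap\Lip_L$ and $\varepsilon=\|f-g\|_K$. The function $F=\partial_eg$ has the form required in Lemma~\ref{lem:main}. It satisfies $F\le L$ on $Q$, and integration along $e$ gives $\int F\,d\mu\ge1-C\varepsilon$. Integration by parts gives $|\int\Psi(F-\partial_ef)|\le C\varepsilon\sup|\nabla\Psi|$. So for every $\Psi$ as in the lemma,
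\begin{equation}\label{eq:master}
\Bigl|\int\Psi\,\partial_ef\,dx\Bigr|\le C\varepsilon\sup|\nabla\Psi|+C(L-1+\varepsilon)\Bigl(\Gamma+\frac{\Gamma_0}{\eta(m)}+2^{-m}\Bigr).
\end{equation}
Note that always $\Gamma\le1$ and $\Gamma_0\le13\Gamma$.

For Theorem~\ref{thm:slow} we take $n=j_*$, so that $\varphi$ does not depend on $m$. First let $f=f_0$ and $L=1$. Let $\Psi$ be a small fixed bump in $Q$ minus a bump of the same integral in $W$. Then \eqref{eq:master} reads $c\le C\varepsilon/\eta(m)$, which is the first claim of (i).

Next fix a smooth $\chi\ne0$ supported in $W$, and for $1\le R\le m^4$ put
\[
h_R(x)=\frac{c_0}R\,\chi(x)\sin(R|x|^2),\qquad f=f_0+h_R,\qquad\Psi=\partial_1h_R .
\]
For a small constant $c_0>0$ we have $f\in\Lip_1$, $|\Psi|\le1$ and $|\nabla\Psi|\le R$. Also $\int\Psi=0$. The left side of \eqref{eq:master} equals $\|e_1\|^{-1}\int\Psi^2$. This is a continuous positive function of $R\ge1$ with a positive limit at infinity, so it is at least $c$.

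On a hyperplane $H$ we have $|x|^2=\mathrm{const}+|y|^2$ in suitable orthonormal coordinates $y\in\R^{d-1}$. The Fourier transform of $e^{iR|y|^2}$ has constant modulus $(\pi/R)^{(d-1)/2}$. Both $\Psi$ and $Rh_R$ are real parts of $e^{iR|x|^2}$ times an amplitude supported in $W$ whose derivatives are bounded independently of $R$. Parseval's identity therefore gives, uniformly in $H$,
\begin{equation}\label{eq:radon}
\Bigl|\int_H\Psi\Bigr|\le CR^{-(d-1)/2},\qquad\Bigl|\int_Hh_R\Bigr|\le CR^{-(d+1)/2}.
\end{equation}
For $d=1$ these are pointwise bounds. By Fubini's theorem, $\Gamma\le CR^{-(d-1)/2}$. Since $R\le m^4$, also $2^{-m}\le CR^{-(d-1)/2}$. Thus \eqref{eq:master} gives, for a constant $c_1\in(0,1)$,
\[
c_1\le\varepsilon R+(L-1+\varepsilon)\,R^{-(d-1)/2}/\eta(m).
\]

For $L=1$, the choice $R=\eta(m)^{-2/(d+1)}\le m$ yields $c_1\le2\varepsilon R$ and completes (i). For (ii) we may assume $\varepsilon\le1$. Take $R=(2L/(c_1\eta(m)))^{2/(d-1)}$, which is at most $m^4$ once $m\ge2L/c_1$. Then $\varepsilon\ge c_1/(2R)$. The remaining values of $m$ are covered by decreasing $c_L$, since $E_m$ is nonincreasing in $m$.

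\subsection{Fourth part: dropping the constraint}\label{sec:free}

As in \cite{mp}, we show that one neuron can imitate any function of one variable, up to an affine term. Let $\zeta:[0,1]\to\R$ be $1$-Lipschitz with $\zeta(0)=0$. There are infinitely many $j$ with $A_j\ge k_j^{-2}$, because $\sum_{l\ge j}A_l\ge1/k_j$. For such $j$, choose $j$ signs greedily so that the sum of the first $r$ is within $1$ of $j\zeta(r/j)$ for each $r\le j$. By Lemma~\ref{lem:signs}(b), they occur as $\gamma_{j,z},\dots,\gamma_{j,z+j-1}$ for some $z$. With $t(s)=(z+js)/\lambda_j$, consider
\[
\frac{12\lambda_j}{jA_j}\bigl(\varphi(t(s))-\varphi(t(0))\bigr)=\frac{\lambda_j}{jA_j}\int_{t(0)}^{t(s)}\psi,\qquad s\in[0,1].
\]
The term $A_j\xi_j$ of $\psi$ contributes $\zeta(s)+O(1/j+\delta_j)$. By \eqref{eq:lip}, $\psi_{<j}$ contributes a linear function of $s$ plus $O(jk_j^2\delta_j^5)$. By \eqref{eq:prim}, the remaining levels contribute at most $3k_j^2\sum_{l>j}k_l(\lambda_j/\lambda_l)^{1/2}$. All errors tend to $0$ as $j\to\infty$.

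By scaling and density, every continuous ridge function is a uniform limit on $K$ of sums of one neuron and an affine function. Every affine function is a limit of elements of $N^1_\varphi$, since $\varphi'(0)\ne0$. So the closure of $N^m_\varphi$ contains all sums of $m-1$ continuous ridge functions. This settles $d=1$. For $d\ge2$, every polynomial of degree at most $r$ is a sum of $\binom{r+d-1}{d-1}$ ridge polynomials, and by Jackson's theorem these polynomials approximate $\Lip_1$ within $C/r$ (see \cite[Section~6]{pinkus}). This proves (iii), and with it Theorem~\ref{thm:slow}.\qed

\section{Proof of Theorem \ref{thm:rate}}

\subsection{First part: the lower bound}

Given $m$, use the activation with starting level $n=j_0(m)$. It belongs to $\Phi_\eta$, and now $\psi_{<j_0}=12\tanh'$. Take $f=f_0+h_R$ and $\Psi=\partial_1h_R$ as above. For $p(x)=w\cdot x+c$, integration by parts, Fubini's theorem and \eqref{eq:radon} give
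\[
\Bigl|\int\Psi\,\tanh'(p)\,dx\Bigr|\le|w|\,\Bigl|\int h_R\tanh''(p)\,dx\Bigr|\le CR^{-(d+1)/2}\int_\R|\tanh''| .
\]
Hence $\Gamma_0\le CR^{-(d+1)/2}$. With $L=1$ and $R=\eta(m)^{-2/(d+3)}$, inequality \eqref{eq:master} becomes $c\le C\varepsilon R$. The constants do not depend on $n$, so this is the lower bound in (ii).

\subsection{Second part: the upper bounds}

Let $\varphi$ be as in Theorem~\ref{thm:rate}(i), and put $s=(d+1)/2$. Constants may now depend on $\beta$ and $\varphi$.

\begin{lemma}\label{lem:grad}
Let $h\in C_c^\infty(\R^d)$, $V>0$ and $1\le R\le m$ satisfy $\|h\|_{H^{s+r}}\le VR^{r-1}$ for $r=0,2,3$. Then some $g\in N^m_\varphi$ has $|\nabla g-\nabla h|\le CV\eta(m)$ on $K$. One constant $C$ serves for all $\varphi\in\Phi_\eta$.
\end{lemma}

\begin{proof}
We first average dilates and translates of $\varphi'$ to obtain a wavelet. As $\varphi'$ is bounded and not constant, its Fourier transform is not supported in $\{0\}$. So there is a real Schwartz function $u$ with $\hat u\in C_c^\infty(\R\setminus\{0\})$ and $\int\varphi'u>1$. Fix $\varrho\in C_c^\infty(1,2)$ with $\varrho\ge0$ and integral $1$, and set
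\[
U(t)=\int\varphi'(t+y)u(y)\,dy,\qquad\Theta(t)=\int\varrho(a)U(at)\,da .
\]
The function $U$ has bounded derivatives and bounded primitives of all orders, because $u$ has Schwartz primitives of all orders. Integration by parts in $a$ shows that $\Theta$ is a Schwartz function. Its Fourier transform is supported in a compact subset of $\R\setminus\{0\}$ determined by $u$, and $\Theta(0)>1$. By the Cauchy--Schwarz inequality, $c_\Theta=\int_0^\infty|\hat\Theta(y)|^2\,dy/y$ is bounded below.

All these bounds depend only on $u$ and $\sup|\varphi'|$. The set $\{\varphi':\varphi\in\Phi_\eta\}$ is compact for locally uniform convergence, and the condition $\int\varphi'u>1$ is open in it. So finitely many $u$ serve for all of $\Phi_\eta$, which gives the asserted uniformity.

For $P\in C_c^\infty(\R)$, taking Fourier transforms verifies Calder\'on's formula
\[
P(t)=\frac1{c_\Theta}\int_0^\infty\!\!\int_\R D(a,y)\,\Theta(a(t-y))\,dy\,da,\qquad D(a,y)=\int P(y+z/a)\Theta(z)\,dz .
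\]
All moments of $\Theta$ vanish, so Taylor's formula gives $\|D(a,\cdot)\|_{L^1}\le Ca^{-r}\|P^{(r)}\|_{L^1}$ for $r=0,2,3$. Splitting the integrals at $a=R$ and $a=1$, respectively,
\begin{equation}\label{eq:coef}
\iint|D|\le C\bigl(R\|P\|_{L^1}+R^{-1}\|P''\|_{L^1}\bigr),\quad
\iint a|D|\le C\bigl(\|P\|_{L^1}+\|P'''\|_{L^1}\bigr).
\end{equation}

Fourier inversion in polar coordinates gives $\nabla h(x)=\int_{S^{d-1}}\theta\,P_\theta(\theta\cdot x)\,d\theta$, with the real functions
\[
P_\theta(t)=\frac1{2(2\pi)^d}\int_\R iy|y|^{d-1}\hat h(y\theta)e^{iyt}\,dy .
\]
By Plancherel's theorem, $\int\|P_\theta\|_{H^r}^2\,d\theta\le C\|h\|_{H^{s+r}}^2$. Multiply each $P_\theta$ by a fixed smooth cutoff equal to $1$ on $[-\sqrt d,\sqrt d]$. The formula for $\nabla h$ remains true on $K$, and now $\int\|P_\theta^{(r)}\|_{L^1}\,d\theta\le CVR^{r-1}$ for $r=0,2,3$. Insert Calder\'on's formula and the definition of $\Theta$. By \eqref{eq:coef}, we obtain a signed measure $\pi$ on $(0,\infty)\times S^{d-1}\times\R$ with
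\[
\nabla h(x)=\int\theta\,\varphi'(\alpha\theta\cdot x+c)\,d\pi(\alpha,\theta,c)\qquad(x\in K),
\]
of total variation at most $C_1V$, and with $\int\alpha\,d|\pi|\le C_1VR^2$.

Thus $\nabla h(x)=C_1V\,\E[\sigma\theta\,\varphi'(\alpha\theta\cdot x+c)]$ for a random vector $(\sigma,\alpha,\theta,c)$ with $\sigma\in\{-1,0,1\}$ and $\E\alpha\le2m^2$. Here any missing mass is placed at $\sigma=0$, $\alpha=1$. With the $m$ samples given by Lemma~\ref{lem:sample} in the appendix, the network
\[
g(x)=\frac{C_1V}m\sum_{i=1}^m\frac{\sigma_i}{\alpha_i}\,\varphi(\alpha_i\theta_i\cdot x+c_i)
\]
has the required property.
\end{proof}

Suppose that $h$ in Lemma~\ref{lem:grad} belongs to $\Lip_1$. As $K$ is convex, $g-h\in\Lip_\delta$ with $\delta=CV\eta(m)$. Then $h(0)+(g-g(0))/(1+\delta)$ lies in $N^m_\varphi\cap\Lip_1$ and is within $C\delta$ of $h$ on $K$. Therefore
\begin{equation}\label{eq:upper}
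e_m(h,\varphi,1)\le CV\eta(m).
\end{equation}
For smooth $f\in\Lip_1$, apply this with $R=1$ to the product of $f$ and a cutoff equal to $1$ on $K$. This gives $e_m(f,\varphi,1)=O(\eta(m))$.

For general $f\in\Lip_1$, assume $f(0)=0$ and extend $f|_K$ to a $1$-Lipschitz function on $\R^d$. Mollify at scale $\varepsilon=\eta(m)^{2/(d+3)}$ and multiply by the same cutoff. The result $h\in\Lip_1$ satisfies $\|f-h\|_K\le C\varepsilon$. Moreover $\|h\|_{H^r}\le C\varepsilon^{1-r}$ for each integer $r\ge1$, and hence for each real $r\ge1$ by interpolation. So \eqref{eq:upper} applies with $R=1/\varepsilon\le m$ and $V=C\varepsilon^{-s}$. Since $\eta(m)=\varepsilon^{s+1}$, we get $e_m(f,\varphi,1)\le C\varepsilon$. This proves (i) and the upper bound in (ii).\qed

\appendix
\section{Uniform sampling under a modulus of continuity}

The following is an instance of the standard symmetrization and chaining argument.

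\begin{lemma}\label{lem:sample}
Let $\eta$ be $\beta$-slow with $\beta<1/2$, and let $\varphi'$ be bounded and satisfy \eqref{eq:mod}. Let $X(x)=y\,\varphi'(w\cdot x+c)$, where $(y,w,c)\in\R^d\times\R^d\times\R$ is random with $|y|\le1$ and $\E|w|\le2m^2$. Then independent copies $X_1,\dots,X_m$ satisfy
\[
\E\sup_{x\in K}\Bigl|\frac1m\sum_{i=1}^mX_i(x)-\E X(x)\Bigr|\le C\eta(m),
\]
where $C$ depends only on $d$, $\beta$ and $\sup|\varphi'|$.
\end{lemma}

\begin{proof}
By symmetrization, it suffices to bound $\E\sup_K|Z|$ for $Z=\frac1m\sum_i\epsilon_iX_i$ with independent uniform signs $\epsilon_i$. Condition on the parameters of the $X_i$ and put $\Lambda=2+\sum_i|w_i|$. For $l\ge0$, choose a net of $K$ with Euclidean mesh $2^{-2^l}/\Lambda$ and at most $\exp(C(2^l+\log\Lambda))$ points. Let $x_l$ be a point of this net nearest to $x$. Then $|X_i(x)-X_i(x_l)|\le\eta(2^l)$. With $l_*$ the least $l$ such that $2^l\ge m$, write
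\[
Z(x)=Z(x_0)+\sum_{l<l_*}\bigl(Z(x_{l+1})-Z(x_l)\bigr)+\bigl(Z(x)-Z(x_{l_*})\bigr).
\]
The last term is at most $\eta(m)$. Hoeffding's inequality and a union bound for each of the other terms give
\[
\E_\epsilon\sup_K|Z|\le\eta(m)+C\sum_{2^l\le m}\eta(2^l)\sqrt{\frac{2^l+\log\Lambda}m}.
\]
Since $\eta(2^l)\le(m/2^l)^\beta\eta(m)$ and $\beta<1/2$, we have $\sum_{2^l\le m}\eta(2^l)\sqrt{2^l/m}\le C\eta(m)$. By Jensen's inequality, the expected contribution of $\log\Lambda$ is at most $C(\log2m)^{3/2}m^{-1/2}\le Cm^{-\beta}\le C\eta(m)$.
\end{proof}

\end{document}
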